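# Tight Runtime Analyses and Nearly Maximal Gaps for Fairness in Evolutionary Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fair parent selection prefers the individuals that have produced the fewest offspring. Friedrich, Horoba, and Neumann compared two versions of this rule with uniform selection and proved gaps between polynomial time and $2^{\Omega(n^{1/4})}$ or $2^{\Omega(n^{1/2})}$ steps on bit strings of length $n$. We show that such gaps can be nearly maximal in every direction. For every subset of the three algorithms and all large $n$, we construct a bi-objective function on which these algorithms have polynomial expected optimization time, while the others need $n^{n-O(\log n)}$ steps with high probability. On no function do they need more than $n^{n+1}$ steps in expectation. We also settle the original plateau example, where the expected times are $\Theta(n^3)$ and $\Theta(n((3+\sqrt5)/2)^n)$. On the original example with plateau and gaps, fairness in the decision space takes expected time $n^{(1/4+o(1))n}$.

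## 1 Introduction

A multi-objective evolutionary algorithm maintains a population of trade-offs and has to divide its mutation steps among them. The simplest rule selects parents uniformly at random. A fair rule counts offspring and selects an individual with the smallest count. We ask how much this choice can change the optimization time.

Fair selection was introduced by Laumanns, Thiele, and Zitzler [10]. Friedrich, Horoba, and Neumann [6] (see also [7]) combined it with global mutation. Their algorithms Global FEMO$_{ds}$ and Global FEMO$_{os}$ count offspring per decision vector and per objective vector, respectively. They compared both with Global SEMO [8], which selects uniformly, on three functions called *PL*, *PLG*, and *DP*. Global SEMO was already known to be inefficient on *PL* [5].

Later, Qian, Tang, and Zhou [11] showed that mixing selection rules, including the two fair ones, can be beneficial. Covantes Osuna et al. [1] obtained polynomial speed-ups from diversity-based parent selection. Dang, Opris, and Sudholt [2] proved a gap of $n^n$ versus $O(n\log n)$ between Global SEMO and algorithms that keep dominated individuals and avoid duplicates. That gap is caused by survival selection, which is the same in the three algorithms studied here.

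Our main result, Theorem 4, realizes every division of the three algorithms into efficient and inefficient ones. The inefficient ones need $n^{n-O(\log n)}$ steps with high probability, which is optimal up to a factor $n^{O(\log n)}$. The efficient ones need expected time $O(n^{27})$ in general, and $O(n^3)$ for the division given by *DP*. We also prove tight bounds for *PL* and *PLG*. The table compares our results with those of [6], the best previous bounds known to us. Here $T$ is the optimization time, $\lambda=(3+\sqrt5)/2$, and brackets contain failure probabilities.

| Setting | Result of [6] | This paper |
|---|---|---|
| Global FEMO$_{os}$ on *PL* | $T\ge2^{\Omega(n^{1/4})}$ [$2^{-\Omega(n^{1/3})}$] | $E[T]=\Theta(n\lambda^n)$, and $T>2.6^n$ [$2^{-\Omega(n)}$] |
| Global FEMO$_{ds}$ on *PL* | $E[T]=O(n^3\log n)$ | $E[T]=\Theta(n^3)$ |
| Global FEMO$_{ds}$ on *PLG* | $T\ge2^{\Omega(\sqrt n)}$ [$2^{-\Omega(\sqrt n)}$] | $T\ge n^{n/4-O(n^{3/4})}$ [$2^{-\Omega(\sqrt n)}$], and $E[T]=O(n^{n/4+4})$ |
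| Both fair algorithms, on a function with $E[T]=O(n^3)$ for Global SEMO | $T\ge2^{\Omega(\sqrt n)}$ [$2^{-\Omega(\sqrt n)}$] on *DP* | $T\ge n^{n-O(\sqrt n)}$ [$2^{-\Omega(\sqrt n)}$] on a new function |

Two effects that we exploit are due to [5, 6]. One individual can reset the random walk of another, and an individual that changes often can deprive another of mutation steps. Races between paths appear in [6] and in single-objective work such as [13]. The new difficulty is to keep an *expected* time polynomial in the presence of a trap that takes $n^{\Omega(n)}$ steps to leave. Such a trap cannot be a single point, since that point is the initial individual with probability $2^{-n}$. Our trap is a population of $4n$ points that is harmful only when it is complete.

Section 2 introduces the algorithms and three lemmas. Sections 3 and 4 treat *PL* and *PLG*. Section 5 proves the main result, and Section 6 concludes.

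## 2 Algorithms

We maximize functions $f\colon\{0,1\}^n\to\mathbb R^2$ and always assume that $n$ is sufficiently large. A point $x$ *weakly dominates* $y$ if $f(x)\ge f(y)$ componentwise. It *dominates* $y$ if in addition $f(x)\ne f(y)$. The *Pareto front* consists of the values of the undominated points. We write $H$ for the Hamming distance, and $|x|_0$ and $|x|_1$ for the numbers of zeros and ones. The latter is the *weight* of $x$.

All three algorithms start with a population $P$ consisting of one uniformly random point. In each step they select a parent from $P$ and create an offspring by flipping each bit independently with probability $1/n$. Unless a member of $P$ dominates the offspring, the offspring enters $P$ and replaces all members that it weakly dominates. The algorithms differ as follows.

- **Global SEMO** selects the parent uniformly.
- **Global FEMO$_{ds}$** selects uniformly among the individuals $x$ with minimal counter $c(x)$ and increments this counter. An accepted offspring that was not already in $P$ gets counter $0$.
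- **Global FEMO$_{os}$** does the same, except that an offspring replacing an individual with the same objective vector inherits its counter.

The *optimization time* $T$ is the number of steps until $f(P)$ is the Pareto front. A *stay* of an individual lasts from its entry into $P$ until it is replaced by a different point. A *line of descent* is a sequence of individuals, each of which entered $P$ as an offspring of the preceding one. Once a point has been created, $P$ always contains a point weakly dominating it.

A given point at distance $r$ from the parent is created with probability $q_r:=n^{-r}(1-1/n)^{n-r}$. For $r\ge1$ we have $1/(en^r)\le q_r\le n^{-r}$. Let $q:=q_1$ and $\bar q:=\sum_{r=1}^n q_r=q(1+O(1/n))$. We may draw an independent list of offspring for every point in advance, and use its $j$-th entry at the $j$-th selection of that point.

The first lemma is the usual worst-case bound.

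**Lemma 1.** *For each of the three algorithms, every function, and every current state, the expected remaining optimization time is at most $n^{n+1}$.*

*Proof.* If $j$ vectors of the front are missing, a step finds one of them with probability at least $jn^{-n}$. Summing the waiting times over $j\le2^n$ gives at most $n^n(1+n\ln2)$. □

The next lemma is a standard effective-resistance estimate [3]. It includes the cubic bound for short plateaus from [9].

**Lemma 2.** *Consider a Markov chain on states $1,\dots,\ell$ and an absorbing state $\ell+1$. Suppose that the transition probabilities among $1,\dots,\ell$ are symmetric, and that each transition $i\to i+1$ has probability at least $p>0$. From any start, the expected number of steps spent in any fixed state $j\le\ell$ is at most $\ell/p$. Hence the expected absorption time is at most $\ell^2/p$.*

*Proof.* Let $Q$ be the transition matrix on $1,\dots,\ell$, and let $u_i$ be the expected time spent in $j$ when starting in $i$. Then $u_i\le u_j$, and $(I-Q)u$ is the $j$-th unit vector. With $u_{\ell+1}:=0$, symmetry and the Cauchy–Schwarz inequality give
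$$u_j=u^{\top}(I-Q)u\ge p\sum_{i=j}^{\ell}(u_i-u_{i+1})^2\ge pu_j^2/\ell.\qquad\square$$

The third lemma limits the progress on a path whose points get few trials.

**Lemma 3.** *Let $(y_i)$ be a finite sequence of distinct points and let $R,r_0\in\mathbb N$. Write $i\to j$ if $1\le j-i\le r_0$ and $y_j$ is among the first $R$ offspring of $y_i$. Suppose that $\Pr(i\to i+r)\le\alpha_r$ for all $i$, and that $\sum_{r=1}^{r_0}\alpha_r\gamma^r\le1$ for some $\gamma>1$. Then, for $i\le j$, a chain $i\to\dots\to j$ exists with probability at most $\gamma^{-(j-i)}$.*

*Proof.* We use induction on $j-i$, the case $i=j$ being trivial. The event $i\to i+r$ is independent of the existence of a chain from $i+r$ to $j$. So the probability is at most $\sum_r\alpha_r\gamma^{-(j-i-r)}\le\gamma^{-(j-i)}$. □

## 3 Extent of the Advantage of Fairness in the Decision Space

Let $SP:=\{1^j0^{n-j}\mid1\le j\le n\}$. The function *PL* of [5, 6] is
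$$PL(x):=\begin{cases}(|x|_0,1)&x\notin SP,\\(n+1,0)&x\in SP\setminus\{1^n\},\\(n+2,0)&x=1^n.\end{cases}$$
The task is to find $0^n$ and $1^n$. The population contains at most one point outside $SP$, the *outer individual*. It also contains at most one point $1^j0^{n-j}$ of $SP$, the *walker* at *position* $j$. A *walker step* selects a walker at a position $j<n$.

As long as there is no outer individual, each step creates one with probability $\Omega(1)$. Afterwards its weight $w$ never increases. At least $w/2$ of its neighbors of weight $w-1$ lie outside $SP$, so each of its selections multiplies its expected weight by at most $1-q/2$. The total number $Y$ of selections of outer individuals other than $0^n$ therefore satisfies
$$\Pr(Y>t)\le n(1-q/2)^t\qquad\text{and}\qquad E[Y]=O(n\log n).\tag{1}$$

Under Global FEMO$_{os}$ and Global SEMO, the point $0^n$ sends the walker back to the start about as often as the walker moves up. This is a random walk with resetting (compare [4]), and an exponential potential gives its exact growth rate.

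**Theorem 1.** *Let $\lambda=(3+\sqrt5)/2$. The expected optimization time of Global FEMO$_{os}$ and of Global SEMO on PL is $\Theta(n\lambda^n)$. Moreover, $\Pr(T\le t)\le O(t/(n\lambda^n))+2^{-\Omega(n)}$, uniformly in $t$.*

*Proof.* Let $t_0$ be the first time at which $P$ consists of $0^n$ and a walker, with equal counters in the case of Global FEMO$_{os}$. If the optimization ends earlier, let $t_0:=T$.

**Claim 1.1.** *We have $E[t_0]=O(n\log n)$. With probability $1-2^{-\Omega(n)}$, no individual has weight above $0.7n$ up to time $t_0$.*

*Proof of Claim 1.1.* Let $Y_0$ be the number of steps without an outer individual. Let $Y'$ count the selections of outer individuals until both $0^n$ and a walker are present. It is at most $Y$ plus a waiting time with success probability at least $q$.

Global SEMO selects an existing outer individual with probability at least $1/2$. Global FEMO$_{os}$ resets the walker's counter at most once, and selects the walker only if this counter does not exceed that of the outer individual. It therefore has both individuals after $O(Y_0+Y'+1)$ steps, and equalizing the counters at most doubles this time. In both cases (1) gives $E[t_0]=O(n\log n)$ and $\Pr(t_0>n^2/100)=2^{-\Omega(n)}$.

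With probability $1-2^{-\Omega(n)}$, the initial point is outer and has weight at most $0.6n$. Let $M$ be the largest weight seen in the population so far. Increasing $M$ by $r$ then requires creating one specific point at distance at least $r$. So a step multiplies $E[2^M]$ by at most $1+\sum_{r\ge1}(2/n)^r\le1+3/n$. After $n^2/100$ steps we have $E[2^M]\le2^{0.6n}e^{0.03n}\le2^{0.65n}$, and Markov's inequality proves the claim. □

Consider a step after $t_0$ that takes the walker from position $j<n$ to $j'$, and let $\rho\in[2,3]$. In a walker step,
$$E[\rho^{j'}]=\rho^j+\sum_{i=1}^nq_{|i-j|}(\rho^i-\rho^j)=\beta\rho^j+\xi,\qquad\beta=1+q(\rho+\rho^{-1}-2)+O(q/n).$$
The error term is uniform in $j$ and $\rho$, and $\xi\in[0,2q]$ accounts for the missing downward move at $j=1$. In a step that selects $0^n$,
$$E[\rho^{j'}]=\alpha\rho^j+\xi',\qquad\alpha:=1-\bar q,\qquad\xi':=\sum_{r=1}^nq_r\rho^r\in[2q,4q].$$

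We have $\lambda+\lambda^{-1}=3$, and both $2-\alpha$ and $1/\alpha$ equal $1+q+O(q/n)$. For a sufficiently large constant $C$, it follows that

- $\beta\le2-\alpha\le1/\alpha$ for $\rho=\rho_-:=\lambda-C/n$, and
- $\beta\ge1/\alpha\ge2-\alpha$ for $\rho=\rho_+:=\lambda+C/n$.

Note that $\rho_\pm^n=\Theta(\lambda^n)$.

For Global FEMO$_{os}$, let $d\in\{-1,0,1\}$ be the walker's counter minus the counter of $0^n$. For Global SEMO, let $d:=0$. We use the potential $\Psi:=\alpha^d\rho^j$. Apart from the additive terms, Global FEMO$_{os}$ multiplies its expectation by $\alpha\beta$ in a walker step and by $1$ in any other step. Global SEMO multiplies it by $(\alpha+\beta)/2$.

For $\rho_-$, the expected increase of $\Psi$ per step is thus at most $5q$. Claim 1.1, optional stopping, and Markov's inequality give
$$\Pr(T\le t)\le2^{-\Omega(n)}+\frac{\rho_-^{0.7n}+5qt}{\alpha\rho_-^n}.$$
This is the stated tail bound, and it implies $E[T]=\Omega(n\lambda^n)$.

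For $\rho_+$, the expected increase is never negative. It is at least $q$ in every step of Global SEMO. It is also at least $q$ whenever Global FEMO$_{os}$ selects $0^n$, which it does in at least $(t-1)/2$ of the first $t$ steps after $t_0$. Since $\Psi\le2\rho_+^n$, optional stopping yields $E[T-t_0]=O(n\lambda^n)$. □

Global FEMO$_{ds}$ selects $0^n$ only when a stay of the walker is unusually long. To remove the logarithmic factor from the bound of [6], we show that such stays become rare within the time needed for one undisturbed walk.

**Theorem 2.** *The expected optimization time of Global FEMO$_{ds}$ on PL is $\Theta(n^3)$.*

*Proof.* Before time $T$, the population contains at most one of $0^n$ and $1^n$. This point is alone for an expected $O(n)$ steps. Its counter is never reset, so apart from these steps it is selected at most once more than all other individuals together. By (1), the upper bound follows if the expected number of walker steps in the presence of an outer individual is $O(n^3)$. Let $m:=\lceil1/q\rceil$ and $i^*:=\lceil\ln n\rceil+3$.

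**Claim 2.1.** *Start in any state with an outer individual $z$, and stop when $z$ is replaced or $1^n$ is found.*

*(a) For $1\le i\le i^*$, the expected number of walker steps until we stop or $c(z)\ge im$ is $O(ne^{2i})$.*

*(b) The expected number of walker steps until we stop is $O(n^3)$.*

*Proof of Claim 2.1.* (a) Each stay of a walker contains at most $1/q$ further walker steps in expectation. Suppose that a stay begins while $c(z)\ge(i-1)m$. Consider the event that the next $im$ offspring of this walker include no other point of $SP$, and that the next $m$ offspring of $z$ include no point of $SP$.

The points of $SP$ have distinct weights, so at most $r+1$ of them are at distance $r$ from $z$. Since $i=O(\log n)$, the event has probability at least $(1-2\bar q)^{im}(1-3q)^m=\Omega(e^{-2i})$. While $c(z)<im$, the walker is selected at most $im$ times and $z$ at most $m$ times. On the event, the stay therefore lasts until $c(z)\ge im$ or $z$ is replaced. So passing from $(i-1)m$ to $im$ costs $O(ne^{2i})$ expected walker steps. Summing this geometric series proves (a).

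(b) By (a), we may assume that $c(z)\ge i^*m$. From the beginning of a stay, follow the walk that the walker would perform if $z$ were never selected. By Lemma 2, it spends at most $n/q$ expected steps at each position before reaching $1^n$. A step ends a stay with probability at most $2\bar q$, so the expected number of stays at each position is at most $3n$.

A stay reaches counter $i^*m$ with probability at most $(1-q)^{i^*m}\le e^{-3}/n$ at position $1$, and at most $(1-2q)^{i^*m}\le e^{-6}/n^2$ elsewhere. With probability at least $1-3e^{-3}-3e^{-6}>1/2$, no stay does so. In that case $z$ is indeed never selected, and $1^n$ is found. Otherwise we start a new attempt after the first such stay. An attempt costs $O(n^3)$ expected walker steps, and the expected number of attempts is at most two. □

If an outer individual is replaced without having been selected, it is replaced by an offspring of the walker. The walker then has a positive counter, so the new outer individual is selected next. Hence there are at most $2Y+2$ stays of outer individuals.

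Let $i_0:=\lceil(\ln n)/4\rceil$. By (a), each of these stays contains $O(n^{3/2})$ expected walker steps before its counter reaches $i_0m$. This contributes $O(n^{5/2}\log n)$ in total. At most $Y/(i_0m)+1$ stays reach that counter, which is $O(1)$ in expectation. By (b), each of them contributes a further $O(n^3)$. This proves the upper bound.

For the lower bound, assume that the initial point is outer with weight at most $0.6n$, which holds with probability $1-o(1)$. Use the potential $\Phi(j):=\max\{j-0.7n,0\}^2$, with value $0$ if there is no walker. Selecting the outer individual raises it by $n^{-\Omega(n)}$ in expectation. We have $\Phi(j+r)+\Phi(j-r)-2\Phi(j)\le2r^2$. If the move to $j-r$ is unavailable, then $\Phi(j)\le r^2$, and omitting upward moves only lowers the drift. So a walker step raises the potential by at most $3\sum_rq_rr^2=O(1/n)$ in expectation. It has to grow from $0$ to $0.09n^2$, which takes $\Omega(n^3)$ expected steps. □

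## 4 Extent of the Advantage of Fairness in the Objective Space

In this section $n$ is a multiple of $8$. Let $SP_1:=\{1^i0^{n-i}\mid1\le i<3n/4\}$, and let $SP_2$ consist of the points $y_i:=1^{3n/4+2i}0^{n/4-2i}$ for $0\le i\le n/8$. The function *PLG* of [6] is
$$PLG(x):=\begin{cases}(|x|_0,1)&x\notin SP_1\cup SP_2,\\(n+1,1)&x\in SP_1,\\(n+2+i,0)&x=y_i.\end{cases}$$
The task is to find $1^n$ and a point of $SP_1$. Global FEMO$_{os}$ does so in expected time $O(n^3)$ [6, Theorem 3]. We show that Global FEMO$_{ds}$ has to jump over almost all of $SP_2$ in a single mutation.

**Theorem 3.** *For every integer $m$ with $\sqrt n\le m\le n/12$, the optimization time of Global FEMO$_{ds}$ on PLG exceeds $n^{n/4-3m}$ with probability $1-2^{-\Omega(m/n^{1/4})}$. Its expectation is $O(n^{n/4+4})$.*

*Proof.* As in (1), individuals outside $SP_1\cup SP_2$ are selected $O(n\log n)$ times in expectation before a point of $SP_1$ is found. Afterwards they are never accepted. With probability $1-2^{-\Omega(n)}$, the initial weight is at most $0.6n$. Each of these selections then creates a point of $SP_2$ with probability $n^{-\Omega(n)}$. So with probability $1-2^{-\Omega(n)}$, the set $SP_1$ is reached before $SP_2$, and we assume this.

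Consider the first $n^{n/4-3m}$ steps, and let $R:=\lceil((n/4)\ln n+n)/q\rceil$. Every point of $SP_1$ has a Hamming neighbor in $SP_1$. A stay there reaches counter $R$ with probability at most $(1-q)^R\le n^{-n/4}e^{-n}$, so with probability at least $1-e^{-n}$ none does. Each $y_i$ enters $P$ at most once, and it then uses at most its first $R$ offspring.

The points $y_i$ with $i>n/8-m$ have distance more than $n/4-2m$ from $SP_1$. The probability that one of them is created from $SP_1$ in these steps is at most $mn^{-m}$. If this does not happen, finding $1^n$ requires a chain in the sense of Lemma 3 from some $i\le n/8-m$ to $n/8$.

We have $q_2R=(\ln n)/4+O(1)$, so $\theta:=(1-q_2)^R=\Theta(n^{-1/4})$. Take $\alpha_1:=1-\theta$, $\alpha_r:=Rn^{-2r}$ for $r\ge2$, and $\gamma:=1+\theta/2$. Then
$$\sum_r\alpha_r\gamma^r\le1-\theta/2+O(n^{-2}\log n)\le1.$$
By Lemma 3, a chain exists with probability at most $n\gamma^{-m}=2^{-\Omega(m/n^{1/4})}$. This proves the lower bound.

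For the upper bound, call a step *close* if its parent has weight at least $3n/4-1$. A close step creates $1^n$ with probability at least $n^{-n/4-1}/e$. Every selection from $SP_2$ is close. Between close steps, an individual on $SP_1$ thus performs an undisturbed walk, which by Lemma 2 reaches weight $3n/4-1$ in $O(n^3)$ expected steps. Together with the first sentence of the proof, this bounds the expected wait for a close step by $O(n^3)$. Hence $1^n$ is found in expected time $O(n^{n/4+4})$.

If $SP_1$ has not been reached by then, $1^n$ is alone for $O(1)$ expected steps. Apart from these, it is selected at most once more than the individuals outside $SP_1\cup SP_2$. This adds $O(n\log n)$ expected steps. □

## 5 Extreme Advantages and Drawbacks of Fairness

Fix a subset $S$ of the three algorithms and an integer $s$ with $2400\log_2n\le s\le n/10$. We define a function $CB_{S,s}$ (*ComB*) that is easy exactly for the members of $S$.

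Its relevant points form a comb. Each tooth leads to an optimum. The spine passes through $K:=4n$ joints, and each joint dominates one tooth, except for the optimum at its end. An algorithm is trapped once it holds all joints. Every algorithm has an obstacle that it passes much more slowly than the rest of the comb. We put this obstacle on the spine if the algorithm is to succeed, and on the teeth if it is to fail.

Let $d:=\lceil22\log_2n\rceil$ and $k:=\lfloor s/d\rfloor$. Then $100\le k\le n/100$ and $n^{-k}=2^{-\Omega(s)}$. We use the long $k$-path of dimension $kd$ (see [12], and [6, Section 5] for this version). It is a sequence $v_0=0^{kd},v_1,\dots$ of $(2^d-1)k+1\ge n^{22}$ points. Consecutive points are Hamming neighbors, and $H(v_i,v_j)\ge\min\{k,|i-j|\}$.

Split the bit positions into blocks $W,V,V'$ of size $s$ and a block $U$ of size $n-3s$. Starting from zeros, one walk sets the bits of $W$ to one, one at a time, and then follows the long path in $V$. A second walk does the same in $U$ and $V'$. Let $[a,b]$ be the point given by $a$ steps of the first walk and $b$ steps of the second. With $\Delta:=|a-a'|+|b-b'|$, we have
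$$\min\{k,\Delta\}\le H([a,b],[a',b'])\le\Delta.\tag{2}$$

**Definition 1.** There are two kinds of *branches*, called *segments* and *teeth*. Each kind has an increasing list of *offsets*, obtained from $0$ by successive increments. The list consists of a *first stretch* of $n$ increments of size $1$, then the obstacles of that kind in the order below, and finally a *last stretch* of $n$ increments of size $1$.

- The *gaps* are $n$ increments of size $g$. If Global FEMO$_{ds}$ is in $S$, they lie on the segments and $g:=3$. Otherwise they lie on the teeth and $g:=2$.
- The *plateau* consists of $n^6$ increments of size $1$. It is used only if $S$ contains exactly one fair algorithm, and then lies on the kind of branch without gaps.
- The *long stretch* consists of $n^{20}$ increments of size $1$. It lies on the segments if Global SEMO is in $S$, and on the teeth otherwise.

The *obstacle of an algorithm* is the long stretch for Global SEMO and the gaps for Global FEMO$_{ds}$. For Global FEMO$_{os}$ it is the plateau if there is one, and the gaps otherwise. In every case, it lies on the segments exactly if the algorithm belongs to $S$.

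**Definition 2.** Let $L$ be the largest segment offset. For $0\le i<K$, let $a_i:=s+iL$ and call $J_i:=[a_i,0]$ a *joint*.

- Segment $0$ is $[0,0],\dots,[s,0]$. All of it counts as a last stretch.
- Segment $i\ge1$ consists of the points $[a_{i-1}+o,0]$, where $o$ runs through the segment offsets. It ends in $J_i$.
- Tooth $i$ consists of the points $[a_{i-1},o]$, where $o$ runs through the tooth offsets and $i-1$ is taken modulo $K$. Its last point is its *tip*.

The *comb* is the union of all branches. By (2) they are disjoint, and they contain at most $5n^{21}$ points in total. The *successor* of a point is the next point of its branch. The successors of a joint are the first points of the branches starting from it.

Choose heights $h=h(x)\in(0,1)$ that increase strictly along each branch, except that all points of a plateau have the same height. Define
$$CB_{S,s}(x):=\begin{cases}(4K,\,2)&x\text{ is a tip},\\(4i+3,\,-4i+1)&x=J_i,\\(4i+h,\,-4i+h)&x\text{ is another point of tooth }i,\\(4i+2+h,\,-4i-2+h)&x\text{ is another point of segment }i,\\(-4K-|x|_1,\,-4K-|x|_1)&x\text{ is not on the comb.}\end{cases}$$
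The tips dominate all other points, and every comb point dominates every point off the comb. Within a branch, points are ordered by height. Tips aside, points of different branches are incomparable, with one exception: $J_i$ dominates tooth $i$. In particular, $|P|\le2K$.

**Theorem 4.** *Let $n$ be sufficiently large, let $S$ be any subset of the three algorithms, and let $s$ be an integer with $2400\log_2n\le s\le n/10$. On $CB_{S,s}$ the following hold.*

1. *Every algorithm in $S$ has expected optimization time $O(n^{27})$.*
2. *Every algorithm outside $S$ needs more than $n^{n-4s}$ steps with probability $1-2^{-\Omega(s)}$.*
3. *If $S$ contains only Global SEMO, its expected optimization time is $O(n^3)$.*

The smallest admissible $s$ gives the bound $n^{n-O(\log n)}$, and $s=\lceil\sqrt n\rceil$ gives the last row of the table. For a small constant $\varepsilon>0$, the choice $s=\lfloor\varepsilon n/4\rfloor$ gives $n^{(1-\varepsilon)n}$ with probability $1-2^{-\Omega(n)}$.

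*Proof.* Fix one of the algorithms, $A$. We first locate its entry into the comb.

**Claim 4.1.** *The comb is reached in expected time $O(n\log n)$. Except with probability $n^{24}2^{-s}+2^{-\Omega(n)}$, the first comb point lies on segment $0$.*

*Proof of Claim 4.1.* Until the comb is reached, the run coincides with that of the (1+1) EA minimizing the weight. After $t$ steps, that algorithm has expected weight at most $n(1-q)^t$. So it reaches $0^n=[0,0]$ in expected time $O(n\log n)$.

With probability $1-2^{-\Omega(n)}$, it reaches $0^n$ within $n^2$ steps, starts with weight at most $0.6n$, and flips fewer than $0.1n$ bits in each of these steps. Then all points it samples have weight at most $0.7n$. By symmetry, each sample is uniformly distributed given its weight. It equals a given point of weight between $s$ and $0.7n$ with probability at most $1/\binom ns\le2^{-s}$. All comb points outside segment $0$ have weight at least $s$, so a union bound proves the claim. □

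We now restart the clock. At time $0$, the population is a single comb point with counter $0$. If $A\in S$, this point may be arbitrary. If $A\notin S$, we assume that it lies on segment $0$, which by Claim 4.1 fails with probability $2^{-\Omega(s)}$.

The *race* lasts until $P$ contains a tip or all joints. A *leap* is a step that creates a comb point by flipping at least $k$ bits. By (2), any other step between comb points changes each of the coordinates $a,b$ by less than $k$.

Let $N:=n^{27}$. A run is *typical* if the following hold during its first $N$ steps.

(T1) There are fewer than $n$ leaps.

(T2) Any $n^5$ consecutive selections of a comb point create each of its successors.

(T3) Each plateau supplies the parent in at most $n^{16}$ steps.

(T4) If the obstacle of $A$ is the gaps, then any $n^g$ consecutive selections of a comb point create each of its successors at distance $1$.

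**Claim 4.2.** *The run is typical with probability at least $1-n^{-3n}$ if $A\in S$, and $1-2^{-\Omega(n)}$ otherwise. The probability of any leap in the first $N$ steps is at most $n^{49-k}$.*

*Proof of Claim 4.2.* Whatever the history, a step is a leap with probability at most $5n^{21-k}$. So $j$ or more leaps occur with probability at most $(n^{49-k})^j$. This handles (T1) and the last statement.

Successors are at distance at most $3$. A union bound over points and starting indices shows that (T2) fails with probability $2^{-\Omega(n^2)}$. Likewise, (T4) fails with probability $2^{-\Omega(n^{g-1})}$. If (T4) applies and $A\in S$, then $g=3$.

For (T3), divide the selections from a plateau into blocks of $n^{15}$. An individual on the plateau performs a walk as in Lemma 2, with $\ell=n^6$ and $p=q$, which is absorbed when a dominating point is created. The expected absorption time is at most $en^{13}$ from any start. By repeated use of Markov's inequality, the undisturbed walk survives a block with probability $2^{-\Omega(n^2)}$. Because of the first and last stretches, an individual on another branch can create a point of this plateau only by a leap. Under (T1), one of the first $n$ blocks is therefore undisturbed. A union bound over blocks and plateaus finishes the proof. □

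Let $t_0$ be the first time at which $P$ contains a point of a tooth or of a last stretch. From then on, $P$ always contains such a point. If the run starts on segment $0$, then $t_0=0$. For a fair algorithm, let $R:=n^g$ if its obstacle is the gaps, and $R:=n^5$ if it is the plateau.

**Claim 4.3.** *Outside an event of probability $2^{-\Omega(n^2)}$, every typical run has the following properties.*

*(a) A fair algorithm selects only individuals with counter below $R$ between $t_0$ and the end of the race.*

*(b) For Global SEMO, the race ends by time $t_0+n^{19}$.*

*(c) The race ends by time $N$.*

*Proof of Claim 4.3.* We consider the steps of the race up to time $N$. A point that is neither a joint nor on a plateau leaves $P$ for good when its successor is created. By (T2) and (T3), at most $5n^{26}+Kn^{16}\le6n^{26}$ steps have a parent that is not a joint. In particular, $t_0\le6n^{26}$.

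In each step after $t_0$, we designate an individual as the *leader* and one of its successors as its *target*.

- If $A\notin S$, take the least $i$ with $J_i\notin P$. The leader is the individual on segment $i$ if there is one, as is always the case for $i=0$. Otherwise the leader is $J_{i-1}$, and the target is the first point of segment $i$.
- If $A\in S$, the leader is any individual other than a joint that lies on a tooth or a last stretch. If there is none, then $P$ contains some but not all joints. So $J_{i-1}\in P$ and $J_i\notin P$ for some $i$ modulo $K$. The leader is then $J_{i-1}$, and the target is the first point of tooth $i$.

The leader has not created its target during its current stay. Indeed, a leader that is not a joint would have been replaced by it. If the leader is a joint, no member of $P$ weakly dominates the target, so the target has never been created. Also, the leader never lies on the obstacle of $A$.

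Suppose that this obstacle is the gaps. Then the target is at distance $1$. The leader's counter counts its selections during its current stay. This also holds for Global FEMO$_{os}$, since in that case there is no plateau. By (T4), the counter is below $n^g$. If the obstacle is the plateau, the leader is the only point with its objective vector, and its counter is below $n^5$ by (T2). The selected individual has minimal counter, which proves (a).

For Global SEMO, at most $3n$ points per branch outside the plateaus can be leaders. By (T2) and (T3), the leader is selected at most $6Kn^6+Kn^{16}\le5n^{17}$ times. Each step selects it with probability at least $1/(8n)$. By a Chernoff bound, the probability that the race lasts $n^{19}$ steps beyond $t_0$ with so few selections of the leader is $2^{-\Omega(n^2)}$. This proves (b).

Joints are selected only after $t_0$. They are selected at most $KR$ times by a fair algorithm and at most $n^{19}$ times by Global SEMO. The race thus has fewer than $N$ steps, which proves (c). □

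We say that a branch is *traversed* if a leap-free line of descent, created between $t_0$ and the end of the race, leads within this branch from its first stretch to its last stretch.

**Claim 4.4.** *Suppose that (a) and (b) of Claim 4.3 hold. If the obstacle of $A$ is the long stretch or the plateau, no branch carrying it is traversed. If it is the gaps, traversing such a branch requires an event of probability at most $2^{-n/2}$, and these events are independent for different branches.*

*Proof of Claim 4.4.* Crossing a long stretch takes at least $n^{20}/k-1>n^{19}$ steps, which contradicts (b). Crossing a plateau takes at least $n^6/k-1>n^5$ selections from it. Global FEMO$_{os}$ charges all of them to one counter, which contradicts (a).

Let $y_1,\dots,y_n$ be the points of the gaps of a branch. Each enters $P$ at most once, so by (a) the line of descent uses only its first $n^g$ offspring. The line cannot move backwards here, since an offspring dominated by its parent is rejected. A traversal therefore requires a chain from some $i\le k$ to some $j\ge n-k$ whose increments $r$ satisfy $gr<k$.

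By (2), Lemma 3 applies with $\alpha_r=n^gq_{gr}$. We have $\alpha_1\le0.4$ and $\alpha_r\le n^{-2(r-1)}$, so we may take $\gamma=2$. A chain exists with probability at most $n^22^{-(n-2k)}\le2^{-n/2}$. Its existence depends only on the offspring lists of $y_1,\dots,y_n$, which gives independence. □

We can now prove the three statements of the theorem.

*Statement 1.* Let $A\in S$, so that its obstacle lies on the segments. The probability that $n$ or more of the events in Claim 4.4 occur is at most $(K2^{-n/2})^n$. So with probability at least $1-n^{-2n}$, the run is typical, has the properties in Claim 4.3, and traverses fewer than $n$ segments. We show that the race then ends with a tip.

The *sources* are the individuals present at time $t_0$ and the offspring of later leaps in the race. Before $t_0$, a step that is not a leap can reach another branch only on a tooth or in a last stretch, and such a step defines $t_0$. Hence $|P|$ at time $t_0$ is at most $2$ plus the number of leaps so far. By (T1), there are at most $n+1$ sources.

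Every joint $J_i$ present at the end of the race has a leap-free line of descent from a source $[a,b]$. There are three cases.

- If $a\le a_i-L$, the line traverses segment $i$. This accounts for fewer than $n$ joints.
- The case $a\ge a_i+L=a_{i+1}$ is impossible. Consider the first member of the line whose first coordinate is at most $a_{i+1}-k$. It lies in the last stretch of segment $i+1$, and so does its parent. The parent dominates it, so it would have been rejected.
- Otherwise $|a-a_i|<L$. Each source satisfies this for at most two values of $i$.

So at most $(n-1)+2(n+1)<K$ joints are present, and a tip has been found. Thus $\Pr(T>N)\le n^{-2n}$. Lemma 1 gives $E[T]\le N+1$ from every starting point on the comb, and Claim 4.1 accounts for the steps before.

*Statement 2.* Let $A\notin S$, so that its obstacle lies on the teeth. By the four claims, with probability $1-2^{-\Omega(s)}$ the run starts on segment $0$, the race ends within $N$ steps without a leap, and no tooth is traversed. The line of descent of a tip would traverse a tooth. Hence the race ends with all joints in $P$.

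The population now consists of the joints and changes only when a tip is created. The block $U$ is all zeros in every joint. It is all ones in every tip, because a tip has second coordinate at least $2n$. Each step thus succeeds with probability at most $n^{-(n-3s)}$. The probability of success within $n^{n-4s}$ steps is at most $n^{-s}$.

*Statement 3.* Here each tooth has $3n$ points, and consecutive points are at distance at most $2$. By Claim 4.1 and the bound just proved for arbitrary starting points, starts outside segment $0$ contribute $o(1)$ to the expectation. So assume a start on segment $0$.

Let $\sigma$ be the minimum of $T$, the time of the first leap, and $n^{19}$. Before $\sigma$, all first coordinates are at most $s+kn^{19}<a_1$. So $J_1$ is absent, and only segments $0$ and $1$ and tooth $1$ can be occupied. With probability at least $1/(3en^2)$, a step advances along segment $0$ or, once $J_0$ is present, along tooth $1$. Therefore $E[\sigma]\le3en^2(s+3n)=O(n^3)$.

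Since $t_0=0$, Claims 4.2 and 4.3(b) and the proof of Statement 1 give $\Pr(T>\sigma)\le n^{49-k}+n^{-2n}\le n^{-50}$. By Lemma 1,
$$E[T]\le E[\sigma]+N\cdot n^{-50}+n^{-2n}\cdot n^{n+1}=O(n^3).\qquad\square$$

## 6 Conclusions

The choice between uniform selection and the two fair rules can decide between polynomial time and almost the worst possible time. This holds for every division of the three algorithms into efficient and inefficient ones, already with two objectives (Section 5). For the earlier examples, we have determined the expected time of all three algorithms on *PL* up to constant factors (Section 3), and the leading term of the exponent for Global FEMO$_{ds}$ on *PLG* (Section 4).

The comb is an artificial function, and we have not optimized its constants. It remains open whether every division is possible with cubic expected time for the efficient algorithms, and whether $n^{n-O(\log n)}$ can be raised to $n^{n-O(1)}$.
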